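# Achieving Order-optimal Reassignment Rate in OFDM Downlink with Power-law ON Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling policies designed to maximize the delay rate-function of a multi-channel downlink are free to reallocate every sub-carrier in every time-slot. If the channels are time-correlated, much of the allocation could be kept. We ask how many reassignments per slot are needed to keep the delay-violation probability exponentially small. We consider $n$ users, $n$ sub-carriers, Bernoulli arrivals, and independent stationary links whose ON and OFF periods form alternating renewal processes. When the ON period $U$ satisfies $\mathbb P(U=k)=\Theta(k^{-\alpha-1})$ with $\alpha>1$, the answer is
$$\Theta\big(n^{1-1/(\alpha-1)}\log\log n\big).$$
Every causal policy with a positive rate-function at some fixed threshold needs this many. Every causal policy with a positive rate-function at threshold zero can be implemented with this many, without changing the delay of any packet. For a scheduler that knows the future, the answer is $\Theta(n^{1-1/(\alpha-1)})$, so causality costs a factor of order $\log\log n$. For a general ON period with finite mean, a causal scheduler can manage with $o(n)$ reassignments if and only if the mean residual life of $U$ is unbounded.

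## I. Introduction

In the downlink of an OFDM cell, the Base Station keeps one queue per user and decides in each time-slot which user gets each sub-carrier. Whenever a sub-carrier changes hands, the new user must be told, and this consumes control resources. We study how small this overhead can be in a large system that must also keep delays small.

Delay in the many-user many-channel regime is usually measured by a large-deviations rate-function. Bodas et al. [2] optimized it for the longest queue. Sharma and Lin [3] and Ji et al. [4] treated the largest packet delay, and [4] proved that *oldest packets first* (OPF) policies are optimal for channels that are i.i.d. over time. Qian, Ji, Srinivasan and Shroff [1] introduced time correlation through an alternating renewal model. They showed in particular that, with at most one arrival per user and slot, OPF policies remain optimal if the correlation is non-negative and the OFF period is geometric. The ON period enters the resulting rate-function only through its mean. None of these works charges for changing the allocation.

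Reconfiguration has been studied with other objectives. Celik and Modiano [5] consider its effect on stability, and Berger et al. [6] compute sequences of assignments under reconfiguration constraints. Gupta et al. [7] show that maintaining a perfect matching under arbitrary changing costs is hard to approximate. If the links are fixed and the users arrive one by one, a matching can be maintained with $O(\log n)$ amortized changes for random arrival orders [8], and with $O(\log^2 n)$ in general [9]. Closest in spirit is the work of Bender et al. [10], who find the optimal trade-off between the number of items moved in a full hash table and the quality of their positions. In [8]–[10], the choice of an edge has no effect on when it disappears. In a renewal channel it does, because the age of an ON period predicts how long it will last.

This leads to the following question: *how often must a scheduler reassign sub-carriers to keep a positive delay rate-function, and how does the answer depend on the ON period?* We have not found this question in the literature.

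Our contributions, for Bernoulli arrivals and equally many users and sub-carriers, are as follows. Suppose first that $\mathbb P(U=k)=\Theta(k^{-\alpha-1})$ with $\alpha>1$, and put $T=n^{1/(\alpha-1)}$. We prove that a causal policy with a positive rate-function at some threshold makes $\Omega((n/T)\log\log n)$ reassignments per slot. We then show that every causal policy with a positive rate-function at threshold zero can be implemented at this rate while serving exactly the same packets. Thus, up to constants, the best rate-function costs no more than a barely positive one. For $\alpha=2$, the whole cell needs $\Theta(\log\log n)$ reassignments per slot. For $\alpha<2$, the number tends to zero as the cell grows. With knowledge of the future, the optimal order becomes $n/T$. Finally, we characterize the ON distributions for which a sublinear rate is possible.

The factor $\log\log n$ has a simple origin. The oldest links of a user have age of order $T$ and fail at rate of order $1/T$. These links form a sparse graph, so a single failure can rarely be repaired with a few of them. A quick repair has to use younger links, which must be replaced later, once more failures have accumulated and can be repaired together. Order $\log\log n$ such rounds are necessary and sufficient. Two general ideas are borrowed: expansion gives short augmenting paths, as in Motwani [11], and a lower bound can be summed over time scales, as for dynamic data structures [12], [13].

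Section II describes the model. Section III proves the lower bound, and Section IV attains it. Section V examines the roles of causality and of the ON distribution, and Section VI concludes.

## II. System Model

We use the multi-queue multi-server model of [1], with $n$ queues, $n$ servers and slots $t=0,1,\dots$. The system starts empty. A *link* is a queue–server pair. Packets arrive at the beginning of a slot and may be served in that slot. Let $W(t)$ be the largest delay of a packet present at the beginning of slot $t$, where a new packet has delay $0$ and an empty system has $W(t)=0$. Logarithms are natural unless a base is shown.

### A. Arrival Process

***Assumption 1:*** Each queue receives one packet in each slot with probability $p\in(0,1)$, and none otherwise. Arrivals are independent across queues and slots, and independent of the channels.

Remark 3 shows that larger batches rule out a sublinear reassignment rate.

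### B. Stochastic Connectivity

***Assumption 2:*** The links are independent copies of a stationary alternating renewal process on $\mathbb Z$. All ON and OFF periods are independent. They are distributed as positive integer random variables $U$ and $D$, respectively, with finite means.

Put $\mu=\mathbb E[U]+\mathbb E[D]$ and $\pi_0=\mathbb E[D]/\mu$. For a link $e$ that is ON in slot $t$, define:

- its *age* $a_e(t)$, the number of consecutive ON slots ending at $t$;
- its *residual life* $r_e(t)$, the number of consecutive ON slots starting at $t$;
- the length $\ell_e(t)=a_e(t)+r_e(t)-1$ of its current ON period.

All three are $0$ if $e$ is OFF. By stationarity, for $k\ge1$,
$$\mathbb P(a_e(t)=k)=\mathbb P(r_e(t)=k)=\frac{\mathbb P(U\ge k)}{\mu},\qquad \mathbb P(\ell_e(t)=k)=\frac{k\,\mathbb P(U=k)}{\mu}.\tag{1}$$

Let $\mathcal F_t$ be generated by all channel states and arrivals up to slot $t$, together with an independent random seed. Assumptions 1 and 2 hold throughout. Our main results also use the following condition.

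***Condition P:*** There are $\alpha>1$ and $c_1,c_2>0$ such that $c_1k^{-\alpha-1}\le\mathbb P(U=k)\le c_2k^{-\alpha-1}$ for all $k\ge1$.

Under Condition P we write
$$d\triangleq\alpha-1,\qquad T\triangleq n^{1/d}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p$, the laws of $U$ and $D$, and the delay threshold, but not on $n$ or the policy. From (1),
$$\mathbb P(a_e(t)\ge x)\ge cx^{-d}\quad(x\ge1),\qquad \mathbb P(\ell_e(t)\ge x)\le Cx^{-d}\quad(x>0).\tag{2}$$
On the event $a_e(s)=a\ge1$,
$$\mathbb P\big(e\text{ is OFF in some slot of }(s,s+\tau]\mid\mathcal F_s\big)=\mathbb P(U<a+\tau\mid U\ge a)\le C\tau/a,\tag{3}$$
$$\mathbb P\big(e\text{ is OFF in slot }s+\tau\mid\mathcal F_s\big)\ge c\tau/a\qquad\text{if }C\le\tau\le a.\tag{4}$$
To see (4), note that $e$ turns OFF within $\lfloor\tau/2\rfloor$ slots with probability at least $c\tau/a$. Since $U+D$ is aperiodic, the renewal theorem shows that it is then OFF in slot $s+\tau$ with probability at least $\pi_0/2$.

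### C. Problem Formulation

In slot $t$, a policy chooses an *allocation* $\mathcal A(t)$, which is a set of links containing each server at most once. Each allocated ON link serves one packet of its queue, if one is available. A queue may hold several links, and it may keep a link while it is empty or while the link is OFF. The policy is *causal* if $\mathcal A(t)$ is $\mathcal F_t$-measurable. A *clairvoyant* policy may also use the future.

The *reassignment rate*, the delay-violation probability for an integer $b\ge0$, and the delay rate-function are
$$R\triangleq\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E|\mathcal A(t)\setminus\mathcal A(t-1)|,$$
$$V(b)\triangleq\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb P(W(t)>b),\qquad I(b)\triangleq\liminf_{n\to\infty}\frac{-1}{n}\log V(b).$$
For an ergodic system, $V(b)$ is the steady-state probability used in [1]. Two policies are *equivalent* if they serve the same packets in every slot on every sample path. Equivalent policies have the same $I(b)$ for all $b$.

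The *perfect-matching policy* allocates a perfect matching of ON links whenever one exists. It shows that a positive rate-function is always attainable.

**Lemma 1.** *The perfect-matching policy has $I(0)>0$.*

*Proof:* See Appendix A. ∎

We will compare policies with the following simpler objects.

**Definition 1.** A *matching process* is a sequence of matchings $M(t)$ whose links are ON in slot $t$. It is *causal* if $M(t)$ is $\mathcal F_t$-measurable. Its *turnover* in slot $t$ is $n-|M(t)\cap M(t-1)|$, which counts the new links and the uncovered queues. Its *turnover rate* is
$$\Gamma\triangleq\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\big[n-|M(t)\cap M(t-1)|\big].$$

## III. A Lower Bound on the Reassignment Rate

The bound in this section needs only a polynomially small violation probability.

**Theorem 1.** *Assume Condition P and fix $b\ge0$. There is $c>0$ such that, for all large $n$, every causal policy with $V(b)\le1/T$ satisfies*
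$$R\ge c\,n^{1-1/(\alpha-1)}\log\log n.$$
*In particular, every causal policy with $I(b)>0$ satisfies this bound for large $n$.*

We first record why a queue cannot simply wait for a failed link to recover. Choose $u$ with $\mathbb P(U=u)>0$, and put $h=(b+1)(u+1)$ and $\gamma=(p\,\mathbb P(U=u))^h$. A link $e$ is *jammed after $t$* if its queue receives a packet in each of the slots $t+1,\dots,t+h-b$, and $e$ is OFF in at least $b+1$ of the slots $t+1,\dots,t+h$.

**(J1)** If $e$ is OFF in slot $t$, it is jammed after $t$ with probability at least $\gamma$, given $\mathcal F_t$. Indeed, if its next $h$ ON periods all have length $u$, then any $u+1$ consecutive slots of the window include an OFF slot.

**(J2)** If $e$ is jammed after $t$ and its queue holds no other link during the window, then $W(t+h+1)>b$. Indeed, at most $h-b-1$ of the $h-b$ packets can be served.

These facts give the following reduction, which does not need Condition P.

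**Lemma 2.** *For every causal policy there is a causal matching process with $\Gamma\le C(R+nV(b))$.*

*Proof:* See Appendix B. ∎

Since $nV(b)\le n/T$, Theorem 1 follows from Lemma 2 and the next lemma.

**Lemma 3.** *Under Condition P and for all large $n$, every causal matching process has $\Gamma\ge c\,(n/T)\log\log n$.*

*Proof:* We may assume that
$$\Gamma\le(n/T)\log n.\tag{5}$$
For a bounded process $X$, let $\langle X\rangle$ be the limit of $H^{-1}\sum_{s=1}^H\mathbb E[X(s)]$. For each $n$, we take it along one subsequence of horizons on which the finitely many averages used below all converge. This average is linear and invariant under time shifts.

A link of $M(s)$ with age less than $x$ entered the matching in one of the last $\lfloor x\rfloor$ slots. Hence
$$\langle n-|M(s)|\rangle\le\Gamma,\qquad\big\langle\#\{e\in M(s):a_e(s)<x\}\big\rangle\le x\Gamma.\tag{6}$$

A *change in slot $t$* is a link $e\in M(t)\triangle M(t-1)$. The average number of changes per slot is at most $2\Gamma$. Define
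$$\omega(\ell)\triangleq1+\max\{0,\log(T/\ell)\},\qquad\omega(0)\triangleq\infty.$$
The *weight* of the change is $\omega(\ell_e(t))$ if $e$ enters, and $\omega(\ell_e(t-1))$ if $e$ leaves. Let $Y_y(t)$ be the total weight of those changes in slot $t$ whose weight is at most $3y$.

Let $\mathcal Y$ be the set of powers of two in $[(\log n)^{1/3},(\log n)^{2/3}]$. We will show that
$$\langle Y_y\rangle\ge c\,y\,n/T\qquad\text{for every }y\in\mathcal Y.\tag{7}$$
Fix $y\in\mathcal Y$, and put $\tau=\lceil Te^{-y}\rceil$, $\varepsilon=\tau/T$ and $s'=s+\tau$. Then $e^{-y}\le\varepsilon\le2e^{-y}$. Thus $\varepsilon$ is smaller than every fixed negative power of $\log n$ and larger than every fixed negative power of $n$. All estimates below are uniform in $y$.

***Step 1: Many old matched links fail.*** Put $\Lambda=8\log n$. Call a link *marked* if $a_e(s)\ge T/\Lambda$ and $e$ is OFF in slot $s'$. By (2) and (3), the probability $\rho$ that a given link is marked satisfies
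$$\rho\le C\Lambda^{\alpha}\varepsilon/n.\tag{8}$$

By (5) and (6), on average at most $n/8$ links of $M(s)$ have age below $T/\Lambda$, and $o(n)$ queues are uncovered. By (2), for a large constant $\lambda$, the expected number of links in the whole system with age above $\lambda T$ is at most $n/8$. So on average at least $n/2$ links of $M(s)$ have age in $[T/\Lambda,\lambda T]$. Since $M(s)$ is $\mathcal F_s$-measurable, (4) gives a constant $c_0>0$ with
$$\langle\#\{\text{marked links of }M(s)\}\rangle\ge c_0\varepsilon n.\tag{9}$$
This is the only use of causality in the proof.

***Step 2: Marked links are far apart.*** Give every link $e$ the weight
$$\omega_e\triangleq\omega\big(\max\{\ell_e(s),\ell_e(s')\}\big).$$
The pairs (weight, mark) are independent across links. Write $\ell$ for the maximum above. For $\zeta\ge2d$, (2) gives
$$\mathbb E[e^{-\zeta\omega_e}]\le e^{-\zeta}\,\mathbb E\big[\min\{1,\ell/T\}^{2d}\big]\le Ce^{-\zeta}\int_0^1z^{2d-1}(zT)^{-d}\,dz\le\frac{Ce^{-\zeta}}{n}.$$
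Fix a constant $\zeta\ge 2d$ for which the right side is at most $1/(2n)$. By Markov's inequality, a given simple path with $k$ links has total weight at most $y/(2\zeta)$ with probability at most $e^{y/2}(2n)^{-k}$.

Call a marked link $f$ *cheap* if there are a marked link $f'$ and a nonempty simple path from the queue of $f$ to the server of $f'$ that avoids $f$ and $f'$ and has total weight at most $y/(2\zeta)$. We allow $f'=f$.

Given $f$ and $k$, there are at most $n^{k+1}$ choices of the path together with $f'\ne f$, and at most $n^{k-1}$ choices of the path when $f'=f$. By independence and (8),
$$\mathbb E[\#\{\text{cheap links}\}]\le n^2\rho\,e^{y/2}\sum_{k\ge1}2^{-k}\Big(n\rho+\frac1n\Big)\le C\Lambda^{2\alpha}e^{-y/2}\,\varepsilon n=o(\varepsilon n).\tag{10}$$

***Step 3: Each failure forces changes of large total weight.*** In $M(s)\triangle M(s')$, direct the links of $M(s)$ from server to queue and the links of $M(s')$ from queue to server. The components are directed paths and cycles.

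Every marked link $f\in M(s)$ lies in this graph, because it is OFF in slot $s'$. Start at the queue of $f$ and follow the directions. Stop just before the next marked link, which may be $f$ itself, or at the end of the component. Call the links traversed the *trail* of $f$. Different trails share no link.

We discard $f$ in three cases.

1. Its trail stops at the end of a component. The last vertex is then a queue uncovered by $M(s')$ or a server uncovered by $M(s)$. By (5) and (6), the average number of such $f$ is at most $2\Gamma=o(\varepsilon n)$.
2. Its trail contains a link of $M(s)$ with $a_e(s)<Te^{-2y}$, or a link of $M(s')$ with $a_e(s')<Te^{-2y}$. By (5) and (6), the average number of such $f$ is at most $2e^{-2y}n\log n=o(\varepsilon n)$.
3. It is cheap. By (10), the average number of such $f$ is $o(\varepsilon n)$.

By (9), on average at least $c_0\varepsilon n/2$ trails remain. Each has total weight greater than $y/(2\zeta)$.

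To each link $e$ of a remaining trail we assign a change in $(s,s']$. We take its first exit if $e\in M(s)$, and its last entry if $e\in M(s')$. A link is ON for as long as it stays matched, so this change has weight $\omega(\ell_e(s))$ or $\omega(\ell_e(s'))$, respectively. That weight is at least $\omega_e$, since $\omega$ is non-increasing. It is at most $1+2y\le3y$, since case 2 was discarded. Distinct links give distinct changes. Therefore
$$\tau\langle Y_y\rangle=\Big\langle\sum_{t=s+1}^{s'}Y_y(t)\Big\rangle\ge\frac{c_0\varepsilon n}{2}\cdot\frac{y}{2\zeta}.$$
As $\varepsilon=\tau/T$, this proves (7).

***Step 4: Summing over the scales.*** A change of weight $z$ contributes to $\sum_{y\in\mathcal Y}Y_y(t)/y$ the amount
$$\sum_{y\in\mathcal Y,\ y\ge z/3}\frac zy\le6.$$
Hence (7) gives $12\Gamma\ge c|\mathcal Y|\,n/T$. Since $|\mathcal Y|\ge\frac13\log_2\log n-1$, the lemma follows. ∎

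## IV. Achievable Reassignment Rate

We now show that the lower bound can be attained without any loss in delay.

**Theorem 2.** *Assume Condition P. Every causal policy with $I(0)>0$ is equivalent to a causal policy with*
$$R\le C\,n^{1-1/(\alpha-1)}\log\log n\qquad\text{for all large }n.$$

**Remark 1.** By Lemma 1, Theorem 2 applies to the perfect-matching policy, and hence to any causal policy that is rate-function optimal at all thresholds. It also applies to OPF policies when $D$ is geometric. In that case the conditional probability of an ON slot given the past is at least some $\hat q>0$, and [1, Sec. IV] gives $I(b)\ge-\log\pi_0-b\log(1-\hat q)$ for at most one arrival per queue and slot. A policy equivalent to an OPF policy is itself an OPF policy.

### A. Properties of Matching Processes and Old Links

The first lemma reduces our task to maintaining a perfect matching.

**Lemma 4.** *Let $\mathbf P$ be a policy with violation probability $V(0)$ at threshold zero. Let $M$ be a matching process that is perfect in each slot with probability at least $1-\eta$. Then $\mathbf P$ is equivalent to a policy with $R\le\Gamma+2n\eta+4nV(0)$. This policy is causal if $\mathbf P$ and $M$ are.*

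*Proof:* Simulate $\mathbf P$. Call slot $t$ *regular* if $M(t)$ is perfect and $W(t)=W(t+1)=0$ under $\mathbf P$. This can be decided in slot $t$, since $W(t+1)=0$ means that $\mathbf P$ leaves no packet behind.

In a regular slot every queue holds at most one packet, and both $\mathbf P$ and $M(t)$ serve all packets. So allocate $M(t)$ in regular slots, and follow $\mathbf P$ otherwise. If slots $t-1$ and $t$ are both regular, the number of reassignments in slot $t$ equals the turnover. In any other case it is at most $n$. ∎

The *deficiency* of a matching $M$ is $n-|M|$. The next lemma says that a larger deficiency can be reduced with older links. Put
$$\beta\triangleq\min\Big\{\frac14,\frac1{2d}\Big\},\qquad\theta\triangleq\beta d,\qquad K\triangleq2\lceil2/\theta\rceil+1.$$
For a constant $\kappa>0$ and $1\le m\le n$, let
$$G_m(t)\triangleq\{e:a_e(t)\ge\kappa T(m/n)^\beta\}.$$
Call slot $t$ *good* if, for every $m$, every matching of deficiency $m$ has an augmenting path with at most $K$ non-matching links, all in $G_m(t)$. Otherwise call it *bad*.

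**Lemma 5.** *If $\kappa$ is small enough, then for all large $n$ a given slot is bad with probability at most $2n^2e^{-n^\theta}$. The same holds if the ages are replaced by any i.i.d. link variables that satisfy the first inequality of (2).*

*Proof:* See Appendix C. ∎

In a good slot $t$, we *repair* a matching of deficiency $m$ by augmenting along such paths in $G_m(t),G_{m-1}(t),\dots,G_1(t)$, in this order. Each path can be found by breadth-first search. The result is a perfect matching with at most $Km$ new links.

Define the *exposure* of a matching $M$ of ON links by
$$\Phi_t(M)\triangleq\frac1n\sum_{e\in M}\frac{T}{a_e(t)}.$$
By (3), the exposure controls the rate at which the links of $M$ fail. Since $\beta\le1/4$, a repair from deficiency $m$ increases the exposure by at most
$$\frac{K}{\kappa n}\sum_{i=1}^m\Big(\frac ni\Big)^{1/4}\le C\Big(\frac mn\Big)^{3/4}.\tag{11}$$

### B. The Nested Repair Process

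The bound (11) is concave in $m$, so it pays to repair many failures together. Our process therefore discards its recent repairs from time to time and redoes them in one batch.

Let $\tau_0$ be the largest power of two not exceeding $T$. Put
$$\tau_j\triangleq\max\{1,\ \tau_0\,2^{1-2^j}\},$$
and let $J$ be the first index with $\tau_J=1$. Then $\tau_j$ divides $\tau_{j-1}$, and $J=O(\log\log n)$.

Divide time into frames of $\tau_0$ slots, and number the slots of a frame $0,\dots,\tau_0-1$. The *level* of a slot $t>0$ is the least $j$ such that $\tau_j$ divides $t$. Its *parent* is $t^-=t-\tau_j$ for this $j$. In each frame, the process operates as follows.

1. In slot $0$, obtain $M(0)$ by repairing the empty matching.
2. In slot $t>0$, take the stored matching $M(t^-)$. Delete the links that were OFF at some time in $(t^-,t]$, and obtain $M(t)$ by repairing what is left.
3. From the first bad slot until the end of the frame, set $M(t)=\emptyset$ instead.

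The process is causal. By Lemma 5, a frame contains a bad slot with probability at most
$$\eta\triangleq2Tn^2e^{-n^\theta},$$
which is smaller than every fixed power of $1/n$.

The analysis has two parts. Part 1 shows that the expected exposure stays bounded, and Part 2 bounds the turnover.

### C. Part 1

Let $t$ have level $j$, and let $m(t)$ be the number of links of $M(t^-)$ that were OFF at some time in $(t^-,t]$. By (3),
$$\mathbb E[m(t)\mid\mathcal F_{t^-}]\le Cn\,\frac{\tau_j}{\tau_0}\,\Phi_{t^-}(M(t^-)).\tag{12}$$
The surviving links have only grown older, so (11) gives
$$\Phi_t(M(t))\le\Phi_{t^-}(M(t^-))+C(m(t)/n)^{3/4}.$$
This also holds when $M(t)=\emptyset$. Put $v(t)=1+\mathbb E[\Phi_t(M(t))]$. By Jensen's inequality, (12) and $v\ge1$,
$$v(t)\le v(t^-)\Big(1+C(\tau_j/\tau_0)^{3/4}\Big).$$

Also $v(0)\le C$ by (11). The chain of parents from any slot back to $0$ has fewer than $\tau_{j-1}/\tau_j$ steps of level $j$. Moreover,
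$$\sum_{j=1}^J\frac{\tau_{j-1}}{\tau_j}\Big(\frac{\tau_j}{\tau_0}\Big)^{3/4}=\sum_{j=1}^J\frac{\tau_{j-1}}{\tau_0}\Big(\frac{\tau_0}{\tau_j}\Big)^{1/4}\le\sum_{j\ge1}2^{1-2^{j-2}}<\infty.$$
Hence $v(t)\le C$ for all $t$. By (12), every slot $t$ of level $j$ satisfies
$$\mathbb E[m(t)]\le Cn\,\tau_j/\tau_0.\tag{13}$$

### D. Part 2

Consider a frame with no bad slot. All of its matchings are perfect, and $|M\setminus M'|$ is a metric on perfect matchings. The parent relation makes the slots into a tree, and $|M(t)\setminus M(t^-)|\le Km(t)$.

The subtree rooted at a slot $t$ of level $j$ is an interval: it runs from $t$ up to, but not including, the next multiple of $\tau_{j-1}$. So the edge $\{t^-,t\}$ lies on the tree path between two consecutive slots at most twice. By the triangle inequality, the total turnover in the frame is at most
$$n+2K\sum_{t=1}^{\tau_0-1}m(t),$$
where the term $n$ accounts for slot $0$.

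There are at most $\tau_0/\tau_j$ slots of level $j$. By (13), each level therefore contributes at most $Cn$ in expectation. A frame with a bad slot has total turnover at most $n\tau_0$. Consequently,
$$\Gamma\le\frac{Cn(J+1)}{\tau_0}+n\eta\le C\,\frac nT\log\log n.$$
If $I(0)>0$, then $V(0)$ is exponentially small in $n$, and Lemma 4 completes the proof of Theorem 2. ∎

## V. The Roles of Causality and of the ON Distribution

### A. Clairvoyant Policies

The factor $\log\log n$ disappears if failures can be foreseen.

**Theorem 3.** *Assume Condition P.*

*(a) Every policy with $I(0)>0$ is equivalent to a clairvoyant policy with $R=O(n^{1-1/(\alpha-1)})$.*

*(b) Every clairvoyant policy with $I(b)>0$ for some fixed $b$ has $R=\Omega(n^{1-1/(\alpha-1)})$.*

*Proof of (a):* Define $G_m(t)$ and good slots using residual lives in place of ages. By (1), Lemma 5 still applies.

Let $\sigma$ be the largest power of two not exceeding $\kappa T/2$, and use frames of $\sigma$ slots. Put $m_i=\lfloor n2^{-(i+1)/\beta}\rfloor$ for $i\ge-1$, and let $i^*$ be the first index with $m_{i^*}=0$. Since $m_{i^*-1}\ge1$, we have $2^{i^*}\le n^\beta\le\sqrt T\le\sigma$ for large $n$. For $0\le i\le i^*$, split the frame into $2^i$ equal *blocks of depth $i$*. The blocks form a binary tree.

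Each block of depth $i$ receives a matching of deficiency $m_i$. In the first slot of the block, we start from the matching of its parent, or from the empty matching if $i=0$. We then augment in $G_m$ for $m=m_{i-1},\dots,m_i+1$. Every new link has residual life at least $\kappa T2^{-(i+1)}\ge\sigma2^{-i}$. By induction, the whole matching stays ON throughout the block.

Let $M(t)$ be the perfect matching of the block of depth $i^*$ that contains $t$. Bad slots are handled as in Section IV-B.

The matching of a block of depth $i$ differs from that of its parent in at most $2Km_{i-1}\le2Kn16^{-i}$ links. Visiting the leaves in time order crosses each tree edge at most twice. So a frame with no bad slot has total turnover at most
$$n+4Kn\sum_{i\ge1}2^i16^{-i}=O(n).$$
Thus $\Gamma=O(n/T)$, and Lemma 4 applies.

*Proof of (b):* Fix a slot $s$ and an integer $x\ge h$. Call a link *durable* if it is not jammed after any $t\in[s,s+x-h]$. We claim that a link is durable with probability at most $Cx^{-d}$.

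Let $t_1$ be its first OFF slot from $s$ on, and let $t_{k+1}$ be its first OFF slot from $t_k+h$ on. Let $N$ be the first $k$ such that the link is jammed after $t_k$. The event $\{N\ge k\}$ belongs to $\mathcal F_{t_k}$, and by (J1) it has probability at most $(1-\gamma)^{k-1}$.

The gap $t_{k+1}-t_k$ is at most $h$ plus the longest of the first $h$ ON periods after $t_k$. Hence, given $\mathcal F_{t_k}$, it exceeds any $z>0$ with probability at most $Cz^{-\alpha}$.

A durable link has $t_{N+1}>s+x$. So either $t_1-s>x/2$, or $t_{k+1}-t_k>x/(4k^2)$ for some $k\le N$. By (2), this has probability at most
$$Cx^{-d}+C\sum_{k\ge1}(1-\gamma)^{k-1}(4k^2/x)^{\alpha}\le Cx^{-d},$$
which proves the claim.

Take $x=\lceil\lambda T\rceil$, with the constant $\lambda$ so large that the expected number of durable links is at most $n/4$. At least $n/2$ queues hold at most one link of $\mathcal A(s)$. Suppose that such a queue has no durable link to any server. By (J2), either it receives a new link in $(s,s+x]$, or $W(t+1)>b$ for some $t\in(s,s+x]$. Therefore
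$$\frac n4\le\sum_{t=s+1}^{s+x}\Big(\mathbb E|\mathcal A(t)\setminus\mathcal A(t-1)|+n\,\mathbb P(W(t+1)>b)\Big).$$
Averaging over $s$ gives $R+nV(b)\ge n/(4x)$, and $nV(b)$ is exponentially small. ∎

**Remark 2.** In Theorem 1, Condition P cannot be weakened to $\mathbb P(U\ge k)=\Theta(k^{-\alpha})$. Let $U$ be supported on the powers of two, with $\mathbb P(U=2^i)$ proportional to $2^{-\alpha i}$. A link whose age lies in $(2^i,\frac32 2^i]$ is then certain to stay ON for $2^{i-1}$ more slots. By (1), the residual life guaranteed by the age satisfies the first inequality of (2). Using it in the proof of Theorem 3(a) gives a *causal* policy with $R=O(n/T)$.

### B. General ON Periods

We now drop Condition P. Define the mean residual life and its supremum by
$$\nu(a)\triangleq\mathbb E[U-a+1\mid U\ge a],\qquad\nu^*\triangleq\sup\{\nu(a):a\ge1,\ \mathbb P(U\ge a)>0\}\in[1,\infty].$$

**Theorem 4.** *(a) Every causal matching process has $\Gamma\ge n/\nu^*$. If $\nu^*<\infty$, then every causal policy with $I(b)>0$ for some fixed $b$ has $R=\Omega(n)$.*

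*(b) Some causal matching process is perfect in each slot with probability $1-o(1)$ and has $\Gamma\le n/\nu^*+o(n)$. Every causal policy with $I(0)>0$ is equivalent to a causal policy with $R\le n/\nu^*+o(n)$.*

*Proof of (a):* Assume $\nu^*<\infty$. Given the past, a link that enters the matching stays for at most $\nu^*$ slots in expectation. Hence
$$\sum_{t=1}^H\mathbb E|M(t)|\le\nu^*\Big(n+\sum_{t=1}^H\mathbb E|M(t)\setminus M(t-1)|\Big).$$
Add $\sum_{t=1}^H\mathbb E[n-|M(t)|]$ to both sides, use $\nu^*\ge1$, divide by $H$ and let $H\to\infty$. This gives $n\le\nu^*\Gamma$. The statement about policies follows from Lemma 2.

*Proof of (b):* Fix $a$ with $\mathbb P(U\ge a)>0$. Start from $N(-1)=\emptyset$. Obtain the matching $N(t)$ from $N(t-1)$ by deleting the OFF links and then greedily adding links of age exactly $a$ until none can be added.

An added link stays until it turns OFF. For every integer $z\ge1$, it therefore occupies on average $\mathbb E[\min\{U-a+1,z\}\mid U\ge a]$ of the $z$ slots starting with its addition. Since $|N(t)|\le n$, letting $z\to\infty$ shows that links are added at a long-run rate of at most $n/\nu(a)$.

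Put $k=\lceil\sqrt n\rceil$. Call a slot *dense* if every queue and every server has at least $k$ ON links, and any $k$ queues and $k$ servers span a link of age $a$. With $q=\mathbb P(U\ge a)/\mu$, a slot fails to be dense with probability at most
$$2ne^{-cn}+n^{2k}(1-q)^{k^2},$$
which is exponentially small for fixed $a$.

In a dense slot, $N(t)$ has deficiency less than $k$. Moreover, any imperfect matching can be augmented with at most three new ON links. To see this, take an uncovered queue and an uncovered server. If either has an ON link to an uncovered vertex, add that link. Otherwise, the partners of their ON neighbors include $k$ queues and $k$ servers, and an ON link between these two sets completes an augmenting path.

So in a dense slot we can turn $N(t)$ into a perfect matching $M(t)$ by changing $O(\sqrt n)$ links. In other slots put $M(t)=N(t)$. Then $\Gamma\le n/\nu(a)+O(\sqrt n)$. Letting $a$ vary slowly enough with $n$, with $\nu(a)\to\nu^*$, gives the first statement. The second follows from Lemma 4. ∎

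By Lemma 1 and Theorem 4, a causal policy can combine a positive rate-function with $R=o(n)$ if and only if $\nu^*=\infty$. For i.i.d. channels and two-state Markov channels, $U$ is geometric and $\nu^*=\mathbb E[U]$, so a linear rate is unavoidable.

**Remark 3.** Suppose instead that the arrivals are i.i.d. and that a queue receives two or more packets in a slot with positive probability. In every slot, at least $n/2$ queues hold at most one link. With probability bounded away from zero, each of them receives at least $2b+2$ packets in the next $b+1$ slots. One link cannot deliver these in the $2b+1$ slots available. Counting as in Appendix B gives $R+nV(b)=\Omega(n)$ for every causal policy, whatever the law of $U$.

## VI. Conclusion

We studied how often an OFDM downlink with $n$ users, $n$ sub-carriers, Bernoulli arrivals and alternating renewal channels must change its allocation. For ON periods that satisfy Condition P, the optimal order is $n^{1-1/(\alpha-1)}\log\log n$ for causal policies and $n^{1-1/(\alpha-1)}$ for clairvoyant ones. The causal rate can be reached from any causal policy with $I(0)>0$ without changing a single departure time. In general, a sublinear causal rate is possible exactly when the mean residual ON time is unbounded. We have not determined the leading constant under Condition P. It also remains open whether a constant fraction of spare sub-carriers removes the factor $\log\log n$.

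## Appendix A: Proof of Lemma 1

Let $X(t)=1$ if the ON links in slot $t$ contain no perfect matching, and $X(t)=0$ otherwise. The process $X$ is stationary. A random $n\times n$ bipartite graph whose edges are independently absent with probability $\pi_0$ lacks a perfect matching with probability at most $3n\pi_0^n$ for large $n$ [2].

Let $E$ be the event that $\sum_{s=t-k+1}^tX(s)\ge k/n$ for some $k\ge1$. By the maximal ergodic inequality, $\mathbb P(E)\le n\,\mathbb E[X(t)]\le3n^2\pi_0^n$.

If $W(t+1)>0$, some queue is nonempty at the end of slot $t$. Then, for some $k\ge1$, its arrivals in the last $k$ slots exceed $k-\sum_{s=t-k+1}^tX(s)$. Outside $E$ this is impossible for $k\le n$, because the sum vanishes. For $k>n$ it requires more than $k(1-1/n)$ arrivals, which has probability at most $e^{-ck}$ by Hoeffding's inequality. Hence
$$V(0)\le3n^2\pi_0^n+n\sum_{k>n}e^{-ck},$$
which is exponentially small. ∎

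## Appendix B: Proof of Lemma 2

Let $M(t)$ consist of the ON links of $\mathcal A(t)$ whose queue holds no other link. This is a causal matching process.

Call a queue *starved* in slot $t$ if it holds no link, or holds exactly one link and that link is OFF. Let $Z(t)$ be the number of starved queues. Since $|\mathcal A(t)|\le n$, there are at most as many queues with two or more links as queues with none. Therefore
$$n-|M(t)|\le2Z(t).$$

A link of $M(t)\setminus M(t-1)$ is either newly allocated or belongs to a queue that is uncovered by $M(t-1)$. So the turnover in slot $t$ is at most
$$|\mathcal A(t)\setminus\mathcal A(t-1)|+2Z(t)+2Z(t-1).\tag{14}$$

To each queue that is starved in slot $t$ we attach an event. If the queue holds a link, the event is that this link is jammed after $t$. If it holds none, the event is that it receives a packet in slot $t+1$. By (J1) and $p\ge\gamma$, each event has probability at least $\gamma$ given $\mathcal F_t$.

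When the event occurs, either the queue receives a new link in $(t,t+h]$ or $W(t+h+1)>b$. This is (J2) in the first case, and in the second case the packet remains unserved. Hence
$$\gamma\,\mathbb E[Z(t)]\le\sum_{s=t+1}^{t+h}\mathbb E|\mathcal A(s)\setminus\mathcal A(s-1)|+n\,\mathbb P(W(t+h+1)>b).$$
Averaging over $t$ and using (14) gives $\Gamma\le R+\frac4\gamma\big(hR+nV(b)\big)$. ∎

## Appendix C: Proof of Lemma 5

Fix $m$ and put $g=(n/m)^{\theta/2}\ge1$. The threshold $\kappa T(m/n)^\beta$ is at least $\kappa\sqrt T$, which exceeds $1$ for large $n$. By (2), each link belongs to $G_m=G_m(t)$ independently with probability at least $c\kappa^{-d}g^2/n$. Choose $\kappa$ so that $c\kappa^{-d}\ge12/\theta+2$.

*Expansion.* Let $\mathcal N(S)$ be the set of neighbors of $S$ in $G_m$. We show that, with high probability, every set $S$ of at least $m$ queues, or of at least $m$ servers, satisfies
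$$|\mathcal N(S)|>\min\{g|S|,\ n/2\}.\tag{15}$$
If (15) fails for a set of size $k$, its neighbors lie in a set of size $k'=\lfloor\min\{gk,n/2\}\rfloor$. Then at least $kn/2$ specified links are absent. For one side of the graph and one $k$, this has probability at most
$$\binom nk\binom n{k'}e^{-(6/\theta+1)g^2k}.\tag{16}$$

We have $\binom nk\le(en/m)^k$. If $k\le n/2$, then $m\le k'\le gk$, so $\binom n{k'}\le(en/m)^{gk}$. If $k>n/2$, then $\binom n{k'}\le2^n\le e^{2k}$. In both cases the product of the two binomial coefficients is at most $(en/m)^{3gk}$. Also,
$$\log(en/m)=1+(2/\theta)\log g\le2g/\theta.$$
So (16) is at most $e^{-g^2k}\le e^{-n^\theta}$. Summing over both sides and over all $k$ and $m$, we find that (15) holds for all $m$ except with probability $2n^2e^{-n^\theta}$.

*Short paths.* Assume (15), and let $M$ have deficiency $m$. Draw a *forward* arc from queue to server for each link of $G_m$, and a backward arc from server to queue for each link of $M$. A simple directed path from an uncovered queue to an uncovered server is an augmenting path. Suppose that there is no such path with at most $K$ forward arcs.

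Put $k_1=\lceil2/\theta\rceil$. Let $S_k$ be the set of queues that can be reached from an uncovered queue with at most $k$ forward arcs. These sets increase with $k$, and $|S_0|=m$. For $k\le k_1$, every server of $\mathcal N(S_k)$ is covered, so $|S_{k+1}|\ge|\mathcal N(S_k)|$.

If $|S_{k_1}|\le n/2$, then (15) gives $|S_{k_1}|>g^{k_1}m\ge n$, which is impossible. So $|S_{k_1}|>n/2$, and (15) gives $|\mathcal N(S_{k_1})|>n/2$.

By the symmetric argument, more than $n/2$ servers can reach an uncovered server with at most $k_1$ forward arcs. One of them lies in $\mathcal N(S_{k_1})$. This gives a directed walk, and hence a simple directed path, from an uncovered queue to an uncovered server with at most $2k_1+1=K$ forward arcs. This is a contradiction, so the slot is good.

The proof used only independence across links and the first inequality of (2), which gives the last statement of the lemma. ∎
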